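# Market Shares in the Budget Allocation Game: How Much Do Equilibria Disagree?

Claude

*Autonomous unpublished manuscript*

## Abstract

The budget allocation game of Maehara, Yabe and Kawarabayashi was designed to predict the outcome of an advertising market. The game can have many equilibria, so it is not clear that it makes a single prediction. We determine how much its equilibria can disagree.

Let $p$ be the largest activation probability, and suppose that one unit of advertising costs at most a $\delta$ fraction of a budget. For unit costs, $\delta$ may be replaced by $0$. We show that all equilibria, including coarse correlated ones, give the same market shares up to $O(\sqrt{p+\delta})$, and that one convex program finds these shares. The constant does not depend on the graph, the budgets, or the number of advertisers. The rate is tight already for pure equilibria with two advertisers.

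We also determine the efficiency of the common outcome. As $p,\delta\to0$, the worst-case prices of anarchy and stability for $n$ advertisers converge to one explicit constant $\rho_n$, with $\rho_2=1+1/(2e)$ and $\rho_n=2-\sqrt{2/n}+O(1/n)$. This constant is the exact price of anarchy of the game with divisible budgets.

## 1. Introduction

### 1.1. Background

In the budget allocation problem (Alon et al., 2012; Soma et al., 2014), an advertiser buys units of advertising on media channels. Each unit activates each adjacent customer independently with some probability.

Maehara et al. (2015) turned this problem into a game. Every customer examines the $n$ advertisers in a random order and buys from the first one that activates her. They proved that the game has a potential and that its price of anarchy is at most $2$. They also gave an instance with ratio $2-1/n$.

### 1.2. Motivation

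The intended user of this model is an analyst who computes an equilibrium and reports how many customers each advertiser wins. Such a report is useful only if another equilibrium would have given a similar answer.

This can fail. Suppose that advertiser 1 reaches a single customer with certainty. Advertiser 2 can reach either the same customer with certainty or another customer with probability $1/2$. Both choices are equilibria, and advertiser 1 earns twice as much in the second as in the first.

In this example, as in the known example for the price of anarchy, one advertisement converts a customer with certainty. In online advertising, one unit is cheap and rarely converts anyone, although a whole campaign may saturate a market. We therefore ask:

*When single advertisements are weak and cheap, how far apart can the equilibria be, and how efficient are they?*

We do not assume that advertisers are small or that customers are lightly exposed.

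### 1.3. Contribution

We compare the integer game with its version with divisible budgets, and obtain the following results.

- The divisible game has a unique equilibrium outcome, even among coarse correlated equilibria. It is given by a convex program (Section 4).
- Every equilibrium of the integer game has market shares within $O(\sqrt{p+\delta})$ of this outcome. This follows from a relative entropy inequality, which also covers approximate equilibria. The rate is optimal in both parameters (Section 5).
- We find the exact price of anarchy $\rho_n$ of the divisible game for every $n$. The previous bound (Sessa et al., 2019) depends on the instance and has supremum $2$ for every $n$. For integer games, both the worst-case price of anarchy and the worst-case price of stability tend to $\rho_n$ as $p,\delta\to0$ (Section 6).
- The bound on market shares holds for arbitrary distributions of orderings, where there may be no potential. The uniform distribution minimizes the price of anarchy of the divisible game (Section 7).

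Proofs not given in the body are in Appendix A.

## 2. Notation

### 2.1. Equilibria

Let $[n]=\{1,\dots,n\}$ be the set of players, with utilities $f_1,\dots,f_n$. For $\eta\in(0,1]$, a distribution $\mu$ on configurations is an *$\eta$-approximate coarse correlated equilibrium* ($\eta$-CCE) if
$$\mathbb E_{x\sim\mu}f_i(x)\ \ge\ \eta\,\mathbb E_{x\sim\mu}f_i(x_i',x_{-i})$$
for every player $i$ and every strategy $x_i'$. For $\eta=1$ we write CCE. Pure Nash, mixed Nash and correlated equilibria are all CCEs.

The *price of anarchy* is the optimal social utility divided by that of the worst equilibrium. The *price of stability* uses the best equilibrium instead. Our results on these ratios hold for each of the four exact equilibrium notions.

### 2.2. Relative entropy

For $a,b>0$, let
$$d(a,b)=a\ln(a/b)-a+b .$$
We use three standard inequalities:

- $d(a,b)\ge(\sqrt a-\sqrt b)^2$;
- $d(a,b)\ge(a-b)^2/2$ for $a,b\le1$;
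- $\sum_i d(a_i,b_i)\ge\frac12\|a-b\|_1^2$ for probability vectors $a,b$ (Pinsker's inequality).

## 3. Budget allocation game

Let $S$ be the set of channels and $T$ the set of customers. Advertiser $i$ has activation probabilities $p_i(s,t)\in[0,1)$, a positive integer budget $B_i$, and nonnegative integer costs $w_i(s)$ and capacities $c_i(s)$. Put
$$\mathcal C_i=\Big\{x_i\in\mathbb R^S:\ 0\le x_i\le c_i,\ \sum_s w_i(s)x_i(s)\le B_i\Big\},\qquad \mathcal D_i=\mathcal C_i\cap\mathbb Z^S .$$
The *integer game* (Maehara et al., 2015) has strategy sets $\mathcal D_i$. The *divisible game* (Sessa et al., 2019) has strategy sets $\mathcal C_i$. We write $\mathcal D$ and $\mathcal C$ for their products.

We call $a_i(s,t)=-\ln(1-p_i(s,t))$ a *rate*. The *exposure* of customer $t$ to advertiser $i$ is
$$y_{it}=\sum_s a_i(s,t)x_i(s),$$
and $y_t=(y_{1t},\dots,y_{nt})$. Without competitors, $i$ activates $t$ with probability $P_{it}=1-e^{-y_{it}}$.

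For an ordering $\sigma$ of $[n]$, let $Z_{it\sigma}$ be the sum of $y_{jt}$ over all $j$ that precede $i$. With $\sigma$ uniformly random, the utility of $i$ is
$$f_i(x)=\sum_tP_{it}\,\mathbb E_\sigma e^{-Z_{it\sigma}}=\sum_tP_{it}A_i(y_t), \tag{1}$$
where
$$A_i(y)=\int_0^1\prod_{j\ne i}(1-z+ze^{-y_j})\,dz .$$
The second form appears in Maehara et al. (2015). It follows by ordering the advertisers by independent uniform times in $[0,1]$ and conditioning on the time $z$ of advertiser $i$.

Customer $t$ stays inactive with probability $Q_t(x)=\exp(-\sum_iy_{it})$. The *social utility* is
$$F(x)=\sum_if_i(x)=\sum_t(1-Q_t(x)).$$
We discard any advertiser whose exposures vanish on all of $\mathcal C_i$.

Two parameters measure the size of one advertisement:
$$p=\max_{i,s,t}p_i(s,t),\qquad \delta=\max_i\delta_i,\qquad 
\delta_i=\begin{cases}0&\text{if }w_i\equiv1,\\ \max_sw_i(s)/B_i&\text{otherwise.}\end{cases}$$
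For the integer game we assume $\delta<1$.

In examples, an advertiser can use only the channels listed for him, and unlisted probabilities are zero. Unless specified, costs are $1$ and capacities equal the budget. *Private* customers of a channel are reached by no other channel.

## 4. Uniqueness with divisible budgets

The potential of Maehara et al. (2015) can be written as
$$\Phi(x)=\sum_t\int_0^1\frac{1-\prod_j(1-zP_{jt})}{z}\,dz .$$

**Proposition 1.** *The function $\Phi$ is concave on $\mathcal C$, and its maximizers are pure Nash equilibria of the divisible game.*

Fix a pure Nash equilibrium $x^\circ$ of the divisible game. A superscript $\circ$ denotes a value at $x^\circ$, and we write $u_i^\circ=f_i(x^\circ)$. Every advertiser can secure positive utility, so $u_i^\circ>0$.

To compare a configuration $x$ with $x^\circ$, we let each advertiser switch unilaterally to $x_i^\circ$ and measure the result on a logarithmic scale:
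$$\Delta(x)=\sum_iu_i^\circ\ln\frac{f_i(x_i^\circ,x_{-i})}{u_i^\circ}-\big(F(x)-F^\circ\big).$$

**Proposition 2.** *For every $x\in\mathcal C$,*
$$\Delta(x)\ \ge\ \sum_td\big(Q_t^\circ,Q_t(x)\big)\ \ge\ 0. \tag{2}$$
*If $\Delta(x)=0$, then $y_{it}=y_{it}^\circ$ for all $i$ and $t$.*

**Corollary 3.** *In every CCE of the divisible game, almost surely $y_{it}=y^\circ_{it}$ for all $i$ and $t$.*

Thus all equilibria of the divisible game agree on the probability that a given customer buys from a given advertiser. These probabilities are found by maximizing the concave function $\Phi$ over the polytope $\mathcal C$.

## 5. Market shares in the integer game

The integer game has no such uniqueness, and $x_i^\circ$ is usually not an available deviation. However, an advertiser can imitate it for all customers at once, using pipage rounding (Ageev & Sviridenko, 2004). Put
$$\kappa=(1-\delta)\sqrt{1-p}.$$

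**Proposition 4.** *For every $x_i\in\mathcal C_i$, there is a random $X_i\in\mathcal D_i$ such that $\mathbb E\,P_{it}(X_i)\ge\kappa P_{it}(x_i)$ for all $t$.*

Together with Proposition 2, this gives our main inequality.

**Proposition 5.** *Let $\mu$ be an $\eta$-CCE of the integer game. Put $u_i=\mathbb E_\mu f_i(x)$ and $\epsilon=\ln\frac1{\eta\kappa}$. Then*
$$\sum_id(u_i^\circ,u_i)+\mathbb E_\mu\sum_td\big(Q_t^\circ,Q_t(x)\big)\ \le\ \epsilon F^\circ. \tag{3}$$
*The same holds in the divisible game with $\epsilon=\ln(1/\eta)$.*

Let $U=\sum_iu_i$. The *market shares* are $\pi_i=u_i/U$ under $\mu$ and $\pi_i^\circ=u_i^\circ/F^\circ$ at $x^\circ$.

**Corollary 6.** *In the setting of Proposition 5,*
$$\frac12\sum_i|\pi_i-\pi_i^\circ|\le\sqrt{\frac\epsilon2},\qquad 
\left|\sqrt{\frac U{F^\circ}}-1\right|\le\sqrt\epsilon,\qquad 
\mathbb E_\mu\sum_t\big(Q_t(x)-Q_t^\circ\big)^2\le2\epsilon F^\circ .$$

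For exact equilibria and small $p$ and $\delta$, we have $\epsilon\approx p/2+\delta$. For instance, take unit costs and $p\le10^{-3}$. In every equilibrium, the joint share of any group of advertisers is then within $1.6$ percentage points of its value at $x^\circ$. An analyst therefore need not find an equilibrium of the integer game in order to estimate the shares.

The square root cannot be avoided, and neither parameter can be omitted.

**Proposition 7.** *There is a constant $c>0$ with the following property. For all sufficiently small $\bar p>0$ and $\bar\delta\ge0$, some integer game with two advertisers, $p\le\bar p$ and $\delta\le\bar\delta$ has two pure Nash equilibria such that*

1. *their market shares differ by at least $c\sqrt{\bar p+\bar\delta}$, and*
2. *their social utilities differ by a factor of at least $1+c\sqrt{\bar p+\bar\delta}$.*

Hence the largest possible disagreement between equilibria is $\Theta(\sqrt{p+\delta})$.

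## 6. Quality of the equilibrium

We now evaluate the outcome on which the equilibria agree. Define
$$\rho_n=1+\max_{y>0}\ \frac{y}{e^y-1}\left(1-\frac{1-e^{-ny}}{n(1-e^{-y})}\right). \tag{4}$$

**Proposition 8.** *Every divisible game with $n$ advertisers satisfies $\max_{x\in\mathcal C}F(x)\le\rho_nF^\circ$. Moreover, $\rho_2=1+1/(2e)$ and $\rho_n=2-\sqrt{2/n}+O(1/n)$.*

*Table 1. The constant $\rho_n$, and the ratio $2-1/n$ attained when one advertisement can convert with certainty.*

| $n$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\rho_n$ | 1.184 | 1.294 | 1.425 | 1.576 | 1.694 |
| $2-1/n$ | 1.5 | 1.667 | 1.8 | 1.9 | 1.95 |

Write $g_i(y)=e^{-y_i}A_i(y)$ for the marginal utility of exposure at one customer. In the worst case, one advertiser saturates a customer while all the others keep competing for her.

**Example 9.** Let $n\ge2$, let $y$ attain the maximum in (4), and let $L>0$. Put $\gamma=y\,g_1(y,\dots,y,L)$. All budgets equal an integer $K$. A shared channel reaches one customer, with rate $L/K$ for advertiser $n$ and rate $y/K$ for the others. Each advertiser $i<n$ also has his own channel, with rate $\gamma/K^2$ on each of $K$ private customers.

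Suppose that everyone spends everything on the shared channel. For $i<n$, both channels then have marginal utility $\gamma/K$. Since $f_i$ is concave in $x_i$, this is an equilibrium of the divisible game. Hence $F^\circ\le1$.

Moving all advertisers $i<n$ to their own channels gives an integral configuration of social utility
$$1-e^{-L}+(n-1)K(1-e^{-\gamma/K}).$$
Let $K\to\infty$ and then $L\to\infty$. With $P=1-e^{-y}$, the limit is
$$1+(n-1)ye^{-y}\int_0^1(1-z)(1-zP)^{n-2}dz=1+\frac{y}{e^y-1}\left(1-\frac{1-e^{-ny}}{nP}\right), \tag{5}$$
by integration by parts. This equals $\rho_n$.

**Corollary 10.** *The worst-case price of anarchy of the divisible game with $n$ advertisers is exactly $\rho_n$. In the integer game, every $\eta$-CCE with $\epsilon<1$ satisfies*
$$\max_{x\in\mathcal D}F(x)\le\frac{\rho_n}{(1-\sqrt\epsilon)^2}\,U .$$
*Over integer games with $n$ advertisers, $p\le\bar p$ and $\delta\le\bar\delta$, the worst-case prices of anarchy and stability both tend to $\rho_n$ as $\bar p,\bar\delta\to0$.*

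## 7. Extensions of the model

**Identical advertisers.** If all advertisers have the same probabilities, costs, capacities and budgets, then uniqueness forces their exposures to coincide. This excludes Example 9.

**Proposition 11.** *For $n$ identical advertisers, the worst-case price of anarchy of the divisible game is*
$$\sup_{y>0}\frac{1-g+g\ln g+nyg}{1-e^{-ny}},\qquad\text{where } g=\frac{1-e^{-ny}}{n(e^y-1)} .$$

For $n=2$, this is numerically about $1.054$.

**Non-uniform orderings.** Maehara et al. (2015) suggest replacing the uniform ordering by other distributions, and note that their potential is then lost. The proof of (3) does not use the potential.

**Proposition 12.** *Let each customer have an arbitrary distribution of orderings. The divisible game still has a pure Nash equilibrium $x^\circ$, and Proposition 5 and Corollary 6 hold unchanged. For any fixed distribution common to all customers, the worst-case price of anarchy of the divisible game is at least $\rho_n$.*

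## 8. Related work

The bound of $2$ in Maehara et al. (2015) follows the utility games of Vetta (2002). Avigdor-Elgrabli et al. (2015) extended it to a model with propagation. Sessa et al. (2019) introduced the divisible game and bounded its price of anarchy for CCEs by $1+\alpha$, where $\alpha$ is a curvature parameter. Their bound is strong when no customer can be heavily exposed. However, $\alpha$ approaches $1$ as budgets and capacities grow, however small $p$ is. Paccagnan and Marden (2018) computed exact prices of anarchy for coverage with a common success probability, where each player tries each target at most once. To our knowledge, the disagreement between equilibria of the budget allocation game has not been studied.

The closest antecedent of Section 4 is the work of Even-Dar et al. (2009) on *socially concave* games. In these games, a positively weighted sum of the utilities is concave, and each utility is convex in the opponents' strategies. They showed that no-regret play then approaches Nash equilibrium in its average strategies and utilities. Formula (1) shows that the divisible game is socially concave, and Proposition 2 refines their argument using log-convexity. This refinement gives a relative bound with no dependence on the size of the market. Neyman (1997) proved a related uniqueness theorem for correlated equilibria of smooth, strictly concave potential games.

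Weighted geometric means of deviation payoffs also appear in the multiplicative smoothness of Shilov et al. (2026), where they bound Nash welfare. Proposition 4 is a routine use of pipage rounding. For maximization with a common success probability, the optimal rounding constant is due to Barman et al. (2021). The proof of Proposition 8 uses the local smoothness method of Roughgarden and Schoppmann (2015); our contribution there is the exact solution of the resulting extremal problem.

## 9. Conclusion

The equilibria of the budget allocation game agree on market shares up to $\Theta(\sqrt{p+\delta})$, and their common outcome loses a factor of exactly $\rho_n$ in the worst case. So the model makes an essentially unique prediction when single advertisements are weak and cheap.

Two questions remain. We have not determined the exact price of anarchy for a fixed $p$ strictly between $0$ and $1$. We also do not know the best leading constants in Corollary 6.

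## References

Ageev, A. A. and Sviridenko, M. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

Alon, N., Gamzu, I., and Tennenholtz, M. Optimizing budget allocation among channels and influencers. In *WWW*, pp. 381–388, 2012.

Avigdor-Elgrabli, N., Blocq, G., Gamzu, I., and Orda, A. Offline and online models of budget allocation for maximizing influence spread. arXiv:1508.01059, 2015.

Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021.

Even-Dar, E., Mansour, Y., and Nadav, U. On the convergence of regret minimization dynamics in concave games. In *STOC*, pp. 523–532, 2009.

Maehara, T., Yabe, A., and Kawarabayashi, K. Budget allocation problem with multiple advertisers: A game theoretic view. In *ICML*, pp. 428–437, 2015.

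Neyman, A. Correlated equilibrium and potential games. *International Journal of Game Theory*, 26:223–227, 1997.

Paccagnan, D. and Marden, J. R. Utility design for distributed resource allocation – Part II: Applications to submodular, covering, and supermodular problems. arXiv:1807.01343, 2018.

Rosen, J. B. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33:520–534, 1965.

Roughgarden, T. and Schoppmann, F. Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory*, 156:317–342, 2015.

Sessa, P. G., Kamgarpour, M., and Krause, A. Bounding inefficiency of equilibria in continuous actions games using submodularity and curvature. In *AISTATS*, 2019.

Shilov, I., Nax, H. H., and Bolognani, S. Invariant price of anarchy and multiplicative smoothness. arXiv:2606.11397, 2026.

Soma, T., Kakimura, N., Inaba, K., and Kawarabayashi, K. Optimal budget allocation: Theoretical guarantee and efficient algorithm. In *ICML*, pp. 351–359, 2014.

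Vetta, A. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, pp. 416–425, 2002.

## A. Omitted proofs

**Proof of Proposition 1.** The term of $\Phi$ for customer $t$ is affine in $P_{it}$, with slope $A_i(y_t)$. By (1), $\Phi-f_i$ does not depend on $x_i$. Hence every maximizer of $\Phi$ is an equilibrium. A maximizer exists by compactness.

For fixed $z\in(0,1]$, the product $\prod_j(1-z+ze^{-y_{jt}})$ expands into a nonnegative combination of exponentials of linear functions of $x$. It is therefore convex in $x$, and $\Phi$ is concave. □

**Proof of Proposition 2.** Fix $i$, and put
$$\omega_{t\sigma}=\Pr(\sigma)\,P^\circ_{it}\,e^{-Z^\circ_{it\sigma}}.$$
These weights sum to $u_i^\circ$, and
$$f_i(x_i^\circ,x_{-i})=\sum_{t,\sigma}\omega_{t\sigma}\,e^{-(Z_{it\sigma}-Z^\circ_{it\sigma})}.$$
Each $Z_{it\sigma}$ is linear in $x_{-i}$, so Jensen's inequality gives
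$$u_i^\circ\ln\frac{f_i(x_i^\circ,x_{-i})}{u_i^\circ}\ \ge\ -\sum_{t,\sigma}\omega_{t\sigma}(Z_{it\sigma}-Z^\circ_{it\sigma})=\big\langle\nabla_{x_{-i}}f_i(x^\circ),\,x_{-i}-x^\circ_{-i}\big\rangle. \tag{6}$$
Since $x_i^\circ$ is a best response in the convex set $\mathcal C_i$,
$$0\ \ge\ \big\langle\nabla_{x_i}f_i(x^\circ),\,x_i-x_i^\circ\big\rangle=\sum_tg_i(y_t^\circ)(y_{it}-y^\circ_{it}). \tag{7}$$
Add (6) and (7), and sum over $i$. Since $\sum_if_i=F$, we obtain
$$\sum_iu_i^\circ\ln\frac{f_i(x_i^\circ,x_{-i})}{u_i^\circ}\ \ge\ \langle\nabla F(x^\circ),x-x^\circ\rangle=\sum_tQ_t^\circ\ln\frac{Q_t^\circ}{Q_t(x)} .$$
Subtracting $F(x)-F^\circ=\sum_t(Q_t^\circ-Q_t(x))$ proves (2).

Now suppose that $\Delta(x)=0$. Then $Q_t(x)=Q_t^\circ$ for all $t$, so the total exposures agree at every customer. Also, (6) is an equality for every $i$. Hence $Z_{it\sigma}-Z^\circ_{it\sigma}$ is constant over all $(t,\sigma)$ with $y^\circ_{it}>0$. This constant is zero, because $i$ may come first.

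Fix $t$. If $y_t^\circ=0$, then $y_t=0$, since the totals agree. Otherwise choose $i$ with $y^\circ_{it}>0$. For each $j\ne i$, an ordering that starts with $j,i$ gives $y_{jt}=y^\circ_{jt}$. The totals then give $y_{it}=y^\circ_{it}$. □

**Proof of Corollary 3.** We prove a slightly more general statement for later use. Let $\mu$ be a distribution on $\mathcal C$ such that
$$u_i:=\mathbb E_\mu f_i(x)\ \ge\ e^{-\epsilon}\,\mathbb E_\mu f_i(x_i^\circ,x_{-i})\qquad\text{for all } i. \tag{8}$$
The right side is positive. By concavity of the logarithm,
$$\mathbb E_\mu\Delta(x)\le\sum_iu_i^\circ\Big(\epsilon+\ln\frac{u_i}{u_i^\circ}\Big)-\sum_i(u_i-u_i^\circ)=\epsilon F^\circ-\sum_id(u_i^\circ,u_i). \tag{9}$$
A CCE of the divisible game satisfies (8) with $\epsilon=0$. Since $\Delta\ge0$, it follows that $\Delta(x)=0$ almost surely. Proposition 2 completes the proof. □

**Proof of Proposition 4.** For $\xi\in\mathbb R_{\ge0}^S$, let
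$$m_t(\xi)=\prod_s\big(1-p_i(s,t)\big)^{\lfloor\xi(s)\rfloor}\Big(1-p_i(s,t)\big(\xi(s)-\lfloor\xi(s)\rfloor\big)\Big).$$
Each factor is the piecewise linear interpolation of $k\mapsto(1-p_i(s,t))^k$. In particular, $m_t=1-P_{it}$ at integer points.

Start from $\xi=(1-\delta_i)x_i$. Suppose that two coordinates $r,s$ of positive cost are fractional. Move along $\pm(e_r/w_i(r)-e_s/w_i(s))$ until one of them becomes an integer, choosing the sign at random so that the expected move is zero. This preserves the cost. On the segment concerned, $m_t$ is a nonnegative constant times the product of a nonincreasing and a nondecreasing affine function. It is thus concave there, and $\mathbb E\,m_t$ does not increase.

Repeat until at most one fractional coordinate has positive cost. Then round all remaining fractional coordinates independently and without bias, which preserves $\mathbb E\,m_t$. Call the result $X_i$.

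Each coordinate stays between the floor and the ceiling of its initial value, so the capacities hold. If $w_i\equiv1$, the final cost is an integer smaller than $B_i+1$. Otherwise it is at most $(1-\delta_i)B_i+\max_sw_i(s)=B_i$. Hence $X_i\in\mathcal D_i$.

For $a\ge0$, we have $1-e^{-a}=2e^{-a/2}\sinh(a/2)\ge ae^{-a/2}$. Thus $p_i(s,t)\ge\sqrt{1-p}\;a_i(s,t)$, and
$$\mathbb E\,m_t(X_i)\le m_t\big((1-\delta_i)x_i\big)\le\exp\Big(-(1-\delta_i)\sum_sp_i(s,t)x_i(s)\Big)\le e^{-\kappa y_{it}}.$$
Finally, $1-e^{-\kappa y}\ge\kappa(1-e^{-y})$ by concavity. □

**Proof of Proposition 5.** Apply Proposition 4 to $x_i^\circ$, and draw $X_i$ independently of $x\sim\mu$. By (1), $f_i$ is a linear combination of the $P_{it}$, with nonnegative coefficients that depend only on $x_{-i}$. Hence
$$u_i\ge\eta\,\mathbb E f_i(X_i,x_{-i})\ge\eta\kappa\,\mathbb E_\mu f_i(x_i^\circ,x_{-i}),$$
which is (8). In the divisible game, (8) holds directly with $e^{-\epsilon}=\eta$. Now combine (9) with (2). □

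**Proof of Corollary 6.** A direct expansion gives
$$\frac1{F^\circ}\sum_id(u_i^\circ,u_i)=\sum_id(\pi_i^\circ,\pi_i)+d(1,U/F^\circ).$$
Substitute this into (3), and apply the three inequalities of Section 2.2. □

**Proof of Proposition 7.** We give one construction for each parameter.

*Case 1: $\bar p\ge\bar\delta$.* We make advertiser 1 indifferent between two campaigns, while every mixture of them is worse. Write $p=\bar p$ and $q=1-p$, and let
$$k=\lfloor1/p\rfloor,\qquad h=\lfloor\sqrt{k/2}\rfloor .$$
All costs are $1$. Advertiser 1 has a large budget $B$ and two disjoint sets $S_1,S_2$ of $B$ channels each, all of capacity $1$.

Consider pairs of subsets $V_1\subseteq S_1$ and $V_2\subseteq S_2$. Create four *left* customers for each pair of sizes $(k+h,k)$, and three *right* customers for each pair of sizes $(k,k+h)$. Each channel in $V_1\cup V_2$ activates these customers with probability $p$. There are $N=\binom B{k+h}\binom Bk$ pairs of each kind.

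Advertiser 2 has budget $k$ and one channel, with rate $(\ln2)/k$ on every left customer. Its activation probability is at most $(\ln2)/k\le p$ for small $p$. Spending everything is his dominant strategy. Then $A_1=3/4$ on left customers and $A_1=1$ on right customers.

By monotonicity, it suffices to consider strategies of advertiser 1 that buy $\theta B$ channels of $S_1$ and $(1-\theta)B$ channels of $S_2$. A uniformly random $l$-subset of $S_1$ fails to activate with probability
$$\phi_l(\theta)=\sum_{r=0}^l\binom lr(-p)^r\prod_{j=0}^{r-1}\frac{\theta B-j}{B-j}.$$
Thus $f_1=3N(2-G_B(\theta))$, where
$$G_B(\theta)=\phi_{k+h}(\theta)\phi_k(1-\theta)+\phi_k(\theta)\phi_{k+h}(1-\theta).$$
The polynomial $G_B$ has degree at most $2k+h$, and $G_B(0)=G_B(1)=G_0:=q^k(1+q^h)$.

As $B\to\infty$, the coefficients of $G_B$ converge to those of
$$G(\theta)=(ab)^k(a^h+b^h),\qquad a=1-p\theta,\quad b=1-p(1-\theta).$$
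For $\theta\in[0,1]$, put $\tau=\theta(1-\theta)$ and $v=kp^2\tau\le1/4$. Since $ab=q+p^2\tau$, we have
$$(ab)^k\ge q^k(1+v).$$
The second derivative of $a^h+b^h$ is at most $2h^2p^2\le kp^2$. Hence $a^h+b^h+v/2$ is concave in $\theta$, and is at least its value at the endpoints. This gives
$$a^h+b^h\ge1+q^h-v/2\ge(1+q^h)(1-v/2).$$
Therefore $G\ge G_0(1+v)(1-v/2)\ge G_0(1+v/4)$.

The polynomials $(G_B-G_0)/\tau$ converge uniformly on $[0,1]$ to $(G-G_0)/\tau$, which is at least $G_0kp^2/4>0$. So $G_B\ge G_0$ on $[0,1]$ for large $B$, and both $\theta=0$ and $\theta=1$ give Nash equilibria.

Advertiser 1 has the same utility $3N(2-G_0)=\Theta(N)$ in both. Advertiser 2 has utility $N(1+q^k)$ in the first and $N(1+q^{k+h})$ in the second. The difference is
$$Nq^k(1-q^h)=\Theta(N\sqrt p),$$
which proves both claims.

*Case 2: $\bar\delta>\bar p$.* Here one indivisible purchase by advertiser 1 triggers a much larger move by advertiser 2. Put
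$$m=\lceil1/\bar\delta\rceil,\qquad M=5m,\qquad \beta=0.075\sqrt M+0.08 .$$
There are a customer $t_0$, a set $T_1$ of $M$ further customers, and private customers as listed below. For a large integer $K$, let $B_1=mK$ and $B_2=K$.

| advertiser | channel | cost | capacity | effect of one unit |
|---|---|---|---|---|
| 1 | $s_1$ | $1$ | $(m-1)K$ | rate $\frac{\ln2}{(m-1)K}$ on $T_1$ |
| 1 | $s_2$ | $1$ | $K$ | rate $\frac{\ln2}K$ on $t_0$ |
| 1 | $s_3$ | $K$ | $1$ | probability $\frac{0.49}K$ on $K$ private customers |
| 2 | $s_4$ | $1$ | $K$ | rate $\frac{0.1}K$ on $t_0$, rate $\frac{0.1}{K\sqrt M}$ on $T_1$ |
| 2 | $s_5$ | $1$ | $K$ | rate $\frac\beta{K^2}$ on $K$ private customers |
| 2 | $s_6$ | $0$ | $K$ | rate $\frac{\ln2}K$ on $M$ private customers |

For large $K$, we have $p\le\bar p$ and $\delta=1/m\le\bar\delta$. In a best response, advertiser 2 fills $s_6$, which earns $M/2$. He puts $\theta K$ units on $s_4$, for some $\theta\in[0,1]$, and the rest on $s_5$.

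Consider advertiser 1. We have $A_1\ge1/2$, and his exposure on $T_1$ never exceeds $\ln2$. So each unit of $s_1$ earns at least
$$\frac M4\cdot\frac{\ln2}{(m-1)K}>\frac{\ln2}K,$$
which is more than any unit of $s_2$ earns. Hence, if he buys $s_3$, he spends the rest on $s_1$. If he does not buy $s_3$, he can fill both $s_1$ and $s_2$.

Channel $s_3$ earns $0.49$, while filling $s_2$ earns $(1+e^{-0.1\theta})/4$. The latter is $0.5$ at $\theta=0$ and less than $0.48$ at $\theta=1$. So his best response is $\{s_1,s_2\}$ to $\theta=0$, and $\{s_1,s_3\}$ to $\theta=1$.

Now consider advertiser 2. Put $A=3/4$ against $\{s_1,s_2\}$ and $A=1$ against $\{s_1,s_3\}$. As $K\to\infty$, the derivative of $f_2$ in $\theta$ converges uniformly on $[0,1]$ to
$$0.1Ae^{-0.1\theta}+0.075\sqrt M\,e^{-0.1\theta/\sqrt M}-\beta .$$
For $A=3/4$, this is at most $0.075-0.08<0$. For $A=1$, the bound $e^{-z}\ge1-z$ shows that it is at least $0.09-0.0075-0.08>0$.

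Hence, for large $K$, both $(\{s_1,s_2\},\theta=0)$ and $(\{s_1,s_3\},\theta=1)$ are Nash equilibria. In both, $f_2=M/2+0.075\sqrt M+O(1)$. The utility $f_1$ is $M/2+O(1)$ in the first and $M/2-\sqrt M/40+O(1)$ in the second. Since $M^{-1/2}=\Theta(\sqrt{\bar\delta})$, both claims follow. □

**Proof of Proposition 8.** In the first two steps we consider one customer, and write $q_j=e^{-y_j}$ and $P_j=1-q_j$.

*Step 1: an extremal problem.* For $y\in\mathbb R_{\ge0}^{n-1}$, let
$$R_n(y)=\sum_{i<n}y_iq_i\int_0^1(1-z)\prod_{j<n,\,j\ne i}(1-zP_j)\,dz .$$
We claim that $\max R_n=\rho_n-1$. For $n=1$, both sides are zero. For $n\ge2$, the identity (5), which holds for every $y>0$, evaluates $R_n$ at points with equal coordinates. It therefore suffices to show that such a point is a maximizer.

As a function of $y_i$, $R_n$ is a nonnegative combination of $y_ie^{-y_i}$, $e^{-y_i}$ and $1$. It is thus nonincreasing for $y_i\ge1$, and its maximum is attained in $[0,1]^{n-1}$. This settles $n=2$.

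For $n\ge3$, fix the coordinates in $J=\{3,\dots,n-1\}$, and put
$$\Pi(z)=\prod_{j\in J}(1-zP_j),\qquad \Lambda(z)=\sum_{i\in J}y_iq_i\prod_{j\in J\setminus\{i\}}(1-zP_j).$$
Expand $1-zP_j=(1-z)+zq_j$ for $j=1,2$. The terms containing $q_1q_2$ are multiples of $q_1q_2$ or $(y_1+y_2)q_1q_2$. Hence
$$R_n=\psi(y_1)+\psi(y_2)+(\text{a function of }y_1+y_2),$$
where $\psi(y)=(\alpha y+\beta)e^{-y}$ and
$$\alpha=\int_0^1(1-z)^2\Pi\,dz>0,\qquad\beta=\int_0^1z(1-z)^2\Lambda\,dz .$$
Since $y_iq_i\le P_i$, we have $\Lambda\le-\Pi'$. Integration by parts gives
$$\beta\le\int_0^1\big[(1-z)^2-2z(1-z)\big]\Pi\,dz\le\alpha .$$
Thus $\psi''(y)=(\alpha y+\beta-2\alpha)e^{-y}<0$ on $[0,1)$. Replacing two unequal coordinates in $[0,1]$ by their average therefore strictly increases $R_n$. This proves the claim.

Since $R_n(y,0)=R_{n-1}(y)$, we also obtain $\rho_{n-1}\le\rho_n$.

*Step 2: an inequality for one customer.* Let $W(y)=1-\prod_jq_j$. For $g\in(0,1]$, let
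$$\chi(g)=\max_{Y\ge0}\,(1-e^{-Y}-gY)=1-g+g\ln g .$$
This function is decreasing. We show that, for every $y\in\mathbb R^n_{\ge0}$ and every $k\in[n]$,
$$\chi(g_k(y))+\sum_iy_ig_i(y)\le\rho_nW(y). \tag{10}$$

We use induction on $n$. For $n=1$, we have $g_1=q_1$, and both sides equal $1-q_1$.

Let $n\ge2$. By symmetry, take $k=n$. Write $\bar y=(y_1,\dots,y_{n-1})$ and $A=A_n(y)$. Since $g_n(y)=q_nA$,
$$\chi(g_n(y))+y_ng_n(y)=P_n+q_n\chi(A).$$
Since $1-zP_n=P_n(1-z)+q_n$,
$$\sum_{i<n}y_ig_i(y)=P_nR_n(\bar y)+q_n\sum_{i<n}y_ig_i(\bar y),$$
where $g_i(\bar y)$ refers to a market with $n-1$ advertisers. Moreover, $1-zP_1\ge q_1$ implies $A\ge g_1(\bar y)$, and so $\chi(A)\le\chi(g_1(\bar y))$.

By these three relations, Step 1 and the induction hypothesis, the left side of (10) is at most
$$P_n\big(1+R_n(\bar y)\big)+q_n\Big(\chi(g_1(\bar y))+\sum_{i<n}y_ig_i(\bar y)\Big)\le P_n\rho_n+q_n\rho_{n-1}W(\bar y).$$
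This is at most $\rho_nW(y)$, because $W(y)=P_n+q_nW(\bar y)$.

*Step 3: summation.* Let $x\in\mathcal C$ have exposures $y_t$. By the definition of $\chi$,
$$W(y_t)\le\chi\big(\min_kg_k(y_t^\circ)\big)+\sum_ig_i(y_t^\circ)\,y_{it}.$$
Summing over $t$ and using (7), we get
$$F(x)\le\sum_t\Big[\chi\big(\min_kg_k(y_t^\circ)\big)+\sum_ig_i(y_t^\circ)\,y^\circ_{it}\Big]. \tag{11}$$
By (10), this is at most $\rho_nF^\circ$.

*Step 4: the values.* For $n=2$, the function maximized in (4) is $ye^{-y}/2$, whose maximum is $1/(2e)$.

For general $n$, use
$$\frac y{e^y-1}\le\frac1{1+y/2},\qquad\frac{1-e^{-ny}}{n(1-e^{-y})}\ge\frac{1-e^{-ny}}{ny}\ge\frac1{1+ny}.$$
With the Cauchy–Schwarz inequality, these give
$$\rho_n-1\le\sup_{y>0}\frac1{(1+y/2)(1+1/(ny))}\le\Big(1+\frac1{\sqrt{2n}}\Big)^{-2}=1-\sqrt{2/n}+O(1/n).$$
Conversely, at $y=\sqrt{2/n}$, each of the two factors in (4) is $1-1/\sqrt{2n}+O(1/n)$. □

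**Proof of Corollary 10.** The claim on the divisible game follows from Corollary 3, Proposition 8 and Example 9.

For the integer game, Corollary 6 gives $U\ge(1-\sqrt\epsilon)^2F^\circ$. Since $\mathcal D\subseteq\mathcal C$, Proposition 8 gives the displayed bound.

In Example 9, we have $\delta=0$, and $p\to0$ as $K\to\infty$. By Corollary 6, every CCE of the integer game has $U\le(1+\sqrt\epsilon)^2F^\circ\le1+o(1)$. The comparison configuration in that example is integral. Hence the worst-case price of stability is at least $\rho_n$ for all $\bar p>0$ and $\bar\delta\ge0$. □

**Proof of Proposition 11.** Permuting identical advertisers preserves equilibria. By Corollary 3, each $y_t^\circ$ therefore has the form $(y,\dots,y)$. If $y=0$, the corresponding term of (11) is zero. Otherwise $g_i(y_t^\circ)=g$ for all $i$, the term is $\chi(g)+nyg$, and $W(y_t^\circ)=1-e^{-ny}$. This proves the upper bound.

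For the lower bound, fix $y>0$. Give every advertiser budget $K$ and the same two channels. The first has rate $y/K$ on one customer. The second has rate $yg/K^2$ on each of $K$ other customers. If everyone spends everything on the first channel, both marginal utilities equal $yg/K$. This is an equilibrium, so $F^\circ=1-e^{-ny}$.

Since $g\ge e^{-ny}$, the advertisers can instead create total exposure $\ln(1/g)$ through the first channel and spend the rest on the second. As $K\to\infty$, the social utility of this configuration tends to $1-g+g(ny+\ln g)$. □

**Proof of Proposition 12.** The utilities are given by the first expression in (1), where the law of $\sigma$ now depends on $t$. A game with compact convex strategy sets and continuous utilities, each concave in the player's own strategy, has a pure Nash equilibrium (Rosen, 1965). So $x^\circ$ exists.

In the proof of Proposition 2, uniformity was used only for the equality case. The proofs of (2), (9), Proposition 5 and Corollary 6 therefore apply unchanged, with $g_i=e^{-y_i}\mathbb E_\sigma e^{-Z_{it\sigma}}$.

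For the last claim, use Example 9 with any advertiser $k$ in the role of advertiser $n$. For $i\ne k$, replace $\gamma$ by $\gamma_i=yg_i$, evaluated at exposure $L$ for $k$ and $y$ for all others. Spending everything on the shared channel is again an equilibrium.

Let $\ell_k$ be the position of $k$ in $\sigma$. As $K\to\infty$ and then $L\to\infty$, the ratio in the example tends to
$$1+\mathbb E_\sigma\sum_{l=1}^{\ell_k-1}ye^{-ly}.$$
For uniformly random $k$, the position $\ell_k$ is uniform in $[n]$, whatever the law of $\sigma$. The average of this ratio over $k$ therefore equals its value under uniform orderings, which is $\rho_n$. Some $k$ gives at least the average. □
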